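# THE COMPLEXITY OF THE CRITICAL POPULATION SIZE IN EXPLORATION/SELECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

The exploration/selection algorithm is known to concentrate on the global minimum at low temperature when its population size $n$ exceeds $n_*$, the largest distance to that minimum in the search space $E$. This article determines how far an efficiently computable criterion can improve this condition in the worst case, for one-to-one fitness functions given by a table. Any constant factor can be gained: concentration can be decided for all $n\ge n_*/K$ in time $|E|^{O(K)}$. No computable unbounded factor can be gained in polynomial time unless FPT = W[1], and the exponent $O(K)$ is optimal under the exponential time hypothesis. Even for $n>n_*$, it is NP-hard to compute the optimal convergence exponent, or to compare it with that of parallel simulated annealing. Finally, the sizes $n\ge2$ for which the algorithm concentrates on a wrong point can form any prescribed finite set. All the examples have only two local minima.

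*AMS subject classifications.* Primary 60J10; secondary 68Q17, 92D15.

*Key words and phrases.* Evolutionary algorithms, generalized simulated annealing, critical population size, parameterized complexity.

## 1. Introduction.

When an evolutionary algorithm is cooled slowly, it settles on the populations that minimize a function called the *virtual energy* [Freidlin and Wentzell (1984), Trouvé (1996)]. These populations need not solve the optimization problem. Cerf (1996, 1998) showed that, for genetic algorithms, they do so above a *critical population size*. His upper bounds on this size, like those of Del Moral and Miclo (1999), involve the numerical values of the fitness function.

The exploration/selection (E/S) algorithm of François (1998, 2002) has a much more explicit theory. François (2002) proved that concentration holds when the population size exceeds a simple graph distance $n_*$. In that range he computed the critical height and bounded the optimal convergence exponent. He then derived two sufficient conditions, one for preferring E/S to parallel simulated annealing and one for the opposite choice. One may hope to replace $n_*$ by the true critical size, the bounds by a formula, and the two conditions by a single criterion.

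This paper shows how much of that is possible. The constant $n_*$, like the critical height of Hajek (1988), can be computed in polynomial time from the graph and the table of fitness values. We take this as a minimal requirement for calling a constant explicit. In this sense, and under a standard complexity assumption, the bound $n_*$ can be improved by every constant factor and by no more. The ratio $n_*/n$ turns out to be, up to a constant, the exponent in the time needed to decide concentration.

The minimizers of the virtual energy of a Markov chain can be found in time cubic in its number of states [Young (1993), Betz and Le Roux (2016)]. For E/S this gives $|E|^{O(n)}$, which deteriorates as the population grows, whereas our bound improves. Hardness results are known for fixation in spatially structured populations [Ibsen-Jensen, Chatterjee and Nowak (2015)], where the interaction graph is part of the input. In E/S the only interaction is copying the best individual. Chen, Tang, Chen and Yao (2012) showed that a larger population can increase the running time of an evolutionary algorithm. In our examples it changes the limit. We know of no earlier complexity lower bound for the critical size or the convergence exponent of E/S.

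Section 2 recalls the algorithm, and Section 3 states the results. Section 4 lists the known facts that we use. Section 5 develops tools for landscapes with two local minima, and Section 6 contains the proofs. Section 7 treats the comparison with simulated annealing. One lemma is proved in the Appendix.

## 2. The exploration/selection algorithm.

A *landscape* is a finite connected simple graph on a set $E$, $|E|\ge2$, together with a one-to-one function $f:E\to\mathbb Q_+$. Let $a^*$ be the minimizer of $f$ and $d$ the graph distance. A *local minimum* is a vertex with no better neighbor.

A population is a vector $x\in E^n$, $n\ge2$. Its *leader* $\hat x$ is the best vertex it occupies. In one step, each individual independently does one of two things.

- With probability $1-p$, it is *reset* to $\hat x$.
- With probability $p=e^{-1/T}$, it *mutates*. It draws a uniform neighbor of its position and moves there, unless this neighbor is $\hat x$, in which case it stays in place.

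This is the kernel (2.8)–(2.10) of François (2002). A mutant never ends at $\hat x$. The *cost* of a possible step $x\to y$ is its number of mutations,

$$V_1(x,y)=\#\{i:\ y_i\ne\hat x\}.\tag{2.1}$$

A step is *full* if all $n$ individuals mutate. Two observations will be used constantly. After a step that is not full, $\hat x$ is still occupied, so the leader cannot get worse. After a full step, some neighbor of $\hat x$ is occupied.

## 3. Main results.

**3.1. *Some definitions.*** Write $(a)$ for the uniform population $(a,\dots,a)$. Let $\mathcal W^*$ be the set of populations whose stationary probability does not vanish as $T\to0$. Under sufficiently slow cooling, the chain converges in probability to $\mathcal W^*$ [Trouvé (1996)].

Call a size $n\ge2$ *good* if $\mathcal W^*=\{(a^*)\}$. Put

$$n_c=\min\{n\ge2:\ \text{every size }n'\ge n\text{ is good}\},\qquad n_*=\max_{a\in E}d(a,a^*).\tag{3.1}$$

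Theorem 5 of François (2002) states that $n_c\le n_*+1$.

Landscapes are given to algorithms as a list of edges and a table of values. We say that an algorithm *separates at $L$* if it distinguishes the landscapes with $n_c=2$ from those with $n_c>\max(2,L)$. The threshold $L$ may depend on the landscape. The complexity assumptions below are recalled in Section 4.

**3.2. *Statements.*** Theorems 1 and 2 are matching upper and lower bounds for the critical size. Theorem 3 concerns the speed of convergence. Theorem 4 describes what can happen below the critical size.

**THEOREM 1** (Every constant factor can be gained). *There is an algorithm which, given a landscape and an integer $K\ge1$, finds $\mathcal W^*$ for every $n\ge\max(2,n_*/K)$. After sorting the values of $f$, it runs in time $|E|^{O(K)}$. In particular, it computes $\max(n_c,\lceil n_*/K\rceil)$.*

**THEOREM 2** (Limits of improvement). *The following statements hold even for landscapes with exactly two local minima.*

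(a) *Let $\psi$ be a computable, nondecreasing, unbounded function from the positive integers to themselves. Unless* FPT = W[1], *no polynomial-time algorithm separates at $n_*/\psi(n_*)$.*

(b) *Under the exponential time hypothesis, no algorithm which receives $K$ as an input separates at $n_*/K$ in time $\varphi(K)|E|^{o(K)}$, with $\varphi$ computable.*

(c) *For every $\varepsilon\in(0,1)$, separating at $|E|^{1-\varepsilon}$ is NP-hard.*

For $n>n_*$, the smallest worst-case error probability after $t$ generations, over nonincreasing temperature schedules, is of order $t^{-\alpha_*}$ [François (2002), Theorem 3]. The constant $\alpha_*$ is the *optimal convergence exponent*.

**THEOREM 3** (Optimal convergence exponent). *Given a landscape with two local minima, a size $n>n_*$ and a rational number $\theta$, it is NP-hard to decide whether $\alpha_*<\theta$.*

**THEOREM 4** (The bad sizes are arbitrary). *For every finite set $S\subset\{2,3,\dots\}$, there is a landscape with exactly two local minima, $a^*$ and $b$, such that*

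$$\mathcal W^*=\{(b)\}\quad\text{if }n\in S,\qquad \mathcal W^*=\{(a^*)\}\quad\text{if }n\notin S,\ n\ge2 .$$

REMARK. Consider any upper bound on $n_c$ that is valid for all landscapes and computable in polynomial time. Unless P = NP, Theorem 2(c) forces it to exceed $|E|^{1-\varepsilon}$ on infinitely many landscapes for which every size $n\ge2$ is good. By comparison, $n_*+1\le|E|$ always holds. These are worst-case statements, and they do not exclude better bounds on particular classes of landscapes.

## 4. Notation and recalls.

A *trajectory* is a sequence $x(0),\dots,x(r)$ of populations linked by possible steps, with $x(t+1)\neq x(t)$. Step $t$ leads from $x(t)$ to $x(t+1)$. Let $V(a,a')$ be the least total cost of a trajectory from $(a)$ to $(a')$. It is at least 1 when $a\ne a'$.

*Virtual energy.* An $a$-graph is a spanning tree on $E$, oriented toward its root $a$, whose edges may join any two vertices. By Lemmas 1 and 2 of François (2002), for every $n\ge2$ the virtual energy of $(a)$ is

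$$W(a)=\min_{g\ a\text{-graph}}\ \sum_{(u\to v)\in g}V(u,v),\tag{4.1}$$

and

$$V(a,a^*)=d(a,a^*)\le n_*.\tag{4.2}$$

A nonuniform population $x$ reaches $(\hat x)$ at no cost, so it does not belong to $\mathcal W^*$. Thus $\mathcal W^*$ consists of the populations $(a)$ for which $W(a)$ takes its minimal value $W_*$.

*The convergence exponent.* For $n>n_*$, equation (6.21) of François (2002) gives

$$\alpha_*=\min_{a\ne a^*}\frac{W(a)-W_*}{H_e(a)},\qquad\text{where } H_e(a)=\min_{a'\ne a}V(a,a').\tag{4.3}$$

*Lineages.* The parent of a mutant is the same individual one step earlier. The parent of a reset individual is an individual located at the leader. Following parents backward gives a *lineage*, whose position at time $t$ is written $\xi(t)$. A lineage moves only along edges, each move is a mutation, and $f(\xi(t))\ge f(\hat x(t))$.

*Complexity.* The clique problem asks whether a graph on $N$ vertices contains a clique of size $k$. We use three results about it.

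- It is NP-complete [Karp (1972)].
- Unless FPT = W[1], it cannot be solved in time $\varphi(k)N^{O(1)}$ with $\varphi$ computable [Downey and Fellows (1995)].
- Under the exponential time hypothesis, it cannot be solved in time $\varphi(k)N^{o(k)}$ with $\varphi$ computable [Chen, Huang, Kanj and Xia (2006)]. This hypothesis asserts that 3-SAT requires time exponential in the number of variables.

## 5. Two local minima and channels.

The *reduced cost* of a step is its cost, minus one if it starts from a uniform population. Reduced costs along a trajectory are nonnegative, and that of a full step is at least $n-1$. Let $\Phi(u,v)$ be the least reduced cost of a trajectory from $(u)$ to $(v)$. This device is in the spirit of the modified costs of Ellison (2000).

A uniform population can move to a better neighbor by one mutation followed by a reset. It can therefore *slide* down any descending path at reduced cost zero.

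**LEMMA 1.** *If the only local minima are $a^*$ and $b\neq a^*$, then $\mathcal W^*\subset\{(a^*),(b)\}$ and*

$$W(b)=|E|-1+\Phi(a^*,b),\qquad W(a^*)=|E|-1+\Phi(b,a^*).\tag{5.1}$$

PROOF. Cutting trajectories at their uniform populations shows that $\Phi(a^*,b)$ is the minimum of $\sum_i(V(u_i,u_{i+1})-1)$ over sequences of distinct vertices from $a^*$ to $b$. Every $b$-graph contains such a sequence and has $|E|-1$ edges, each of cost at least 1. Conversely, an optimal sequence extends to a $b$-graph if each remaining vertex is joined to a better neighbor, at cost 1. This proves the first identity, and the second is proved in the same way.

Let $u_0$ be any other vertex, and let $u_0,\dots,u_r$ be a descending path to a local minimum. One mutation cannot displace the leader from a local minimum, so $H_e(u_r)\ge2$. In an optimal $u_0$-graph, the edges leaving $u_1,\dots,u_r$ therefore cost at least $r+1$ in total. Replacing them by the $r$ edges of the path gives a cheaper $u_r$-graph. Hence $(u_0)\notin\mathcal W^*$. □

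**LEMMA 2.** *Let $u_0,\dots,u_r$ be a path with $f(u_0)<\dots<f(u_{r-1})$. Suppose that a trajectory has steps $\tau_1<\dots<\tau_r$ such that an individual mutates from $u_{i-1}$ to $u_i$ in step $\tau_i$. Then the steps from $\tau_1$ to $\tau_r$ inclusive have total reduced cost at least $r-1$.*

PROOF. Step $\tau_i$ has reduced cost at least 1, unless it is a single mutation from $(u_{i-1})$. In that case call it *free*.

Suppose that $\tau_i$ is free and is not the last free step. Let $j>i$ be the least index such that step $\tau_j$ starts from a uniform population. This population is $(u_{j-1})$, so the leader has become worse. Hence a full step occurs strictly between $\tau_i$ and $\tau_j$. If it is one of the $\tau_l$, it starts from a nonuniform population and has reduced cost $n\ge2$. Otherwise it has reduced cost at least 1. Either way it supplies the unit missing at $\tau_i$. Different free steps give disjoint intervals $(\tau_i,\tau_j)$, so at most one unit is lost. □

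Our examples are described by a *level* function $h:E\to\{0,1,\dots\}$ and an order within each level. The fitness of a vertex is its rank, lower levels coming first.

A *channel from $u$ to $v$* has integer parameters $(c,q,D)$, with $c\ge0$, $q,D\ge1$ and $h(u)+q\ge h(v)$. It is a path whose inner vertices have degree two and are, in order:

- $c$ vertices on level $h(u)$, called the *stem*;
- one vertex on each of the levels $h(u)+1,\dots,h(u)+q-1$;
- $D$ vertices on level $h(u)+q$, called the *slope*, the first being the *summit*;
- one vertex on each level strictly between $h(u)+q$ and $h(v)$, in decreasing order.

We require $f$ to increase from $u$ to the summit and to decrease from the summit to $v$. A lineage *crosses* the channel if it goes from one end to the other and visits only inner vertices of the channel in between.

**LEMMA 3.** (a) *If a lineage crosses the channel from $v$ to $u$, the trajectory has reduced cost at least $D$.*

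(b) *Suppose that every edge with an end above level $h(u)$ joins equal or consecutive levels. If a lineage crosses the channel from $u$ to $v$, the trajectory has reduced cost at least*

$$\min\{D,\ q(n-1)+(c-1)^+\}.$$

PROOF. Consider the steps at which the lineage first traverses each edge during the crossing. For (a), apply Lemma 2 to the move onto the slope and the $D$ moves that start on the slope.

For (b), consider the $D$ moves that start on the slope. If none starts from a uniform population, the reduced cost is at least $D$. Otherwise the leader is on level $h(u)+q$ at one of these times. Its level was at most $h(u)$ just before the $(c+1)$st move. So at least $q$ full steps occur from that move onward. By Lemma 2, the earlier steps contribute at least $(c-1)^+$. □

## 6. Proofs.

**6.1. *Deciding concentration.*** Theorem 1 rests on the following lemma, proved in the Appendix.

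**LEMMA 4.** *If a trajectory from $(a)$ to $(a')$ has $j$ full steps, there is a trajectory from $(a)$ to $(a')$ of no greater cost in which every population occupies at most $3j+2$ vertices.*

PROOF OF THEOREM 1. All sizes above $n_*$ are good, so fix $n\ge2$ with $n_*/K\le n\le n_*<|E|$. Up to relabeling, only $|E|^{O(K)}$ populations occupy at most $3K+2$ vertices. Whether a step is possible between two of them is a bipartite matching problem, and its cost is given by (2.1). A shortest path computation thus yields the least cost $V'(a,a')$ of a trajectory confined to these populations.

Clearly $V'\ge V$. If $V(a,a')\le n_*$, an optimal trajectory has at most $n_*/n\le K$ full steps, and Lemma 4 gives $V'(a,a')=V(a,a')$.

A tree of total cost $W_*$ has no edge of cost greater than $n_*$. Indeed, deleting such an edge would leave two rooted trees. Joining the root of the one that does not contain $a^*$ to $a^*$ would give a cheaper tree, by (4.2).

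Hence replacing $V$ by $V'$ in (4.1) leaves the values on $\mathcal W^*$ unchanged and does not decrease the others. The minimizers are the same, and they are found in polynomial time by the algorithm of Edmonds (1967). □

**6.2. *Landscapes built from graphs.*** Theorems 2 and 3 come from a single construction.

**THEOREM 5.** *Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with no isolated vertex and with clique number $\omega$. Let $k\ge2$ and $n_0\ge k^2+5k+3$. In time polynomial in $N$ and $n_0$, one can build a landscape with exactly two local minima $a^*$ and $b$, with*

$$n_0\le n_*\le(2k+3)n_0,\qquad |E|=O(kn_0+k^2N^2),$$

*and with the following properties.*

(i) *Every size $n\notin\{n_0-1,n_0\}$ is good.*

(ii) *If $\omega\le k-2$, every size is good, so $n_c=2$.*

(iii) *If $\omega\ge k$, then $\mathcal W^*=\{(b)\}$ for $n=n_0$, so $n_c=n_0+1$.*

The idea is as follows. To climb from $a^*$ to $b$ with the fewest full steps, the population must send out $k$ explorers together. Selection compares their fitnesses as they climb, and they pass all the comparisons without wasting a mutation only if their routes describe a clique. The way back from $b$ is tuned so that, at size $n_0$, this waste decides which minimum has the lower virtual energy.

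Set

$$m=2k+1,\qquad P=n_0-k^2-5k-3,\qquad B=P+k^2+3k=n_0-m-2,\tag{6.1}$$

$$D=(m+1)(n_0-1)=mn_0+B+1.\tag{6.2}$$

*The cycle.* Put $a^*$ on level 0 and $b$ on level $2m$. Add a first channel from $a^*$ to $b$ with parameters $(P,2m,D)$, and a second channel from $b$ to $a^*$ with parameters $(0,m+1,D)$.

*The branches.* For $1\le i\le k$ and $1\le v\le N$, add a *branch* $(i,v)$, said to have *index* $i$. It contains vertices $y_0,\dots,y_{i-1}$, with $h(y_j)=4j+1$, and $y_0$ is joined to $a^*$. It also contains the following paths.

- For each $1\le j<i$ and each neighbor $w$ of $v$ in $\Gamma$, a path joins $y_{j-1}$ to $y_j$. Its three inner vertices have levels $4j-2,4j-1,4j$ and carry the *tag* $w$.
- A path of three further vertices hangs from $y_{i-1}$. They have levels $4i-2,4i-1,4i$ and carry the tag $v$. The two on even levels are called *feet*.

*The tops.* The vertex $a^*$ is also called a foot. To each foot attach one leaf, two levels higher, called its *top*. The top of a foot in a branch is counted in that branch.

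*The order.* On level $2s$, for $1\le s\le2k$, the tagged vertices come first, in increasing order of $(-1)^s\times\text{tag}$. A foot precedes the other vertices with the same tag. On every level the tops come last. The channels are ordered as required in Section 5, and the remaining choices are arbitrary.

The alternating sign lets two inequalities test an equality. This is a familiar device in parameterized reductions; see, for example, Marx and Sidiropoulos (2014).

Every vertex other than $a^*$ and $b$ has a better neighbor. The only edges that span two levels join a foot to its top. For $1\le s\le 2k$, the feet on level $2s$ lie in the branches of index $\lceil s/2\rceil$. The components of $E\setminus\{a^*\}$ are the branches, the top of $a^*$ and the rest of the cycle.

The cycle has $2D+P+6m+1$ vertices. Each branch has $O(kN)$ vertices, all within distance $4k+1$ of $a^*$. This gives the bound on $|E|$, and

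$$n_0\le D<n_*\le D+P/2+3m+1\le(m+2)n_0.\tag{6.3}$$

**LEMMA 5.** *For every $n\ge2$, $\Phi(b,a^*)=\min\{D,(m+1)(n-1)\}$.*

PROOF. A lineage from $b$ to $a^*$ crosses one of the two channels, and no top lies above level $2m$. The lower bound thus follows from Lemma 3.

One individual can walk from $b$ over the summit of the first channel to a better vertex in $D+1$ moves, while the others are reset. This has reduced cost $D$. Alternatively, the whole population can reach the summit of the second channel in $m+1$ full steps, each of reduced cost $n-1$. In both cases it then slides to $a^*$. □

**6.3. *The cost of reaching $b$.*** For $0\le s\le2k$, put $\nu_s=k+1-\lfloor s/2\rfloor$. Then

$$P+\sum_{s=0}^{2k}\nu_s-1=B.\tag{6.4}$$

**LEMMA 6.** *If $\omega\ge k$ and $n\ge k+2$, then $\Phi(a^*,b)\le mn+B$.*

PROOF. Let $v_1,\dots,v_k$ form a clique. One individual, the *courier*, walks along the stem of the first channel while the others are reset. This costs $P$. Restart the clock at 0.

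The courier now climbs one level per step and reaches the summit at time $2m$. For $1\le i\le k$, explorer $i$ climbs one level per step in branch $(i,v_i)$ until time $4i$. Between $y_{j-1}$ and $y_j$ it takes the path tagged $v_j$. All other individuals, including explorers that have finished, form the *crowd*. The crowd is reset in every even step, and moves from a foot to its top in every odd step.

We check by induction that this is possible. At time $2s$, $0\le s\le 2k$, all individuals are on level $2s$. If $s=0$, the leader is the foot $a^*$. If $s\ge1$, put $j=\lceil s/2\rceil$. Explorer $j$ is on a foot tagged $v_j$, the later explorers are on other vertices tagged $v_j$, and everyone else is on an untagged vertex. So this foot is the leader. The crowd gathers there in step $2s$ and moves to its top in step $2s+1$.

Step $2s$ costs $\nu_s$, and each of the $m$ odd steps costs $n$. At time $2m$ the crowd is on a top, so the summit is the leader. The population is reset there and slides to $b$. The very first step starts from a uniform population, so (6.4) gives the result. □

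**LEMMA 7.** *For every $n\ge2$,*

$$\Phi(a^*,b)\ge\min\{(m+1)(n-1)+1,\ \ mn+B+(k-\omega)^+\}.$$

PROOF. Take an optimal trajectory from $(a^*)$ to $(b)$ with no repeated population. The level $\lambda(t)$ of the leader goes from 0 to $2m$. It increases only in full steps, and by at most 2. An increase of 2 requires an individual at the leader to move from a foot to its top. There are therefore at least $m$ full steps.

*More than $m$ full steps.* The reduced cost is then at least $(m+1)(n-1)$. Equality would require exactly $m+1$ full steps, all starting from uniform populations. A step that gains two levels would then put the whole population on a top, and the next step would bring a mutant back to the foot and cancel the gain. We would get $2m\le m+1$, which is false. So the first term of the minimum is a lower bound in this case.

*Exactly $m$ full steps.* Denote them by $t_0<\dots<t_{2k}$, and let $t_m$ be the final time. Each of them raises $\lambda$ by 2, and no other step changes $\lambda$. Hence the leader $z_s$ at time $t_s$, $s\le 2k$, is a foot on level $2s$. Up to time $t_0$ the leader is $a^*$.

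Put $z_m=b$. For $1\le j\le m$, let $\xi_j$ be the lineage of an individual located at $z_j$ at time $t_j$. We have

$$h(\xi_j(t_s))\ge2s+1\qquad\text{for }0\le s<j\le m.\tag{6.5}$$

Indeed, $\xi_j$ is on level at least $2s+2$ from time $t_s+1$ onward. If (6.5) failed, step $t_s$ would take it to a top whose only neighbor is on level $2s$. It could never leave this top, but $z_j$ is not a top. In particular, from time $t_0$ onward, $\xi_j$ remains in the component of $E\setminus\{a^*\}$ that contains $z_j$.

By (6.5), $t_0\ge1$. Also,

$$t_s\ge t_{s-1}+2\qquad\text{for }1\le s\le2k,\tag{6.6}$$

because at time $t_{s-1}+1$ some individual is on a top of level $2s$, and no mutation can raise it.

After its last visit to $a^*$, the lineage $\xi_m$ crosses a channel. Suppose that it crosses the second one. It then makes at least $D$ moves that start on level $3m+1$, above the leader, and hence from nonuniform populations. At least $D-m$ of these steps are not full. By (6.2), the reduced cost is at least

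$$m(n-1)+D-m\ge mn+B+k,$$

and we are done. We may thus assume that $\xi_m$ crosses the first channel.

*Counting mutations.* No population at a time $0<t\le t_{2k}$ is uniform. For $t\le t_0$, this holds because $(a^*)$ is not repeated. For later times, it holds because $\xi_{2k}$ and $\xi_m$ lie in different components. So the reduced cost is at least the number of mutations in steps $0,\dots,t_{2k}$, minus one. We count four disjoint groups of mutations.

1. The full steps contain $mn$ mutations.

2. For $1\le s\le2k$, step $t_s-1$ is not full, by (6.6). At time $t_s$, the lineages $\xi_m$ and $\xi_{2i}$ with $2i>s$ lie in $\nu_s$ different components. By (6.5) they are above level $2s$, while resets in this step lead to level $2s$. So the step contains at least $\nu_s$ mutations.

3. Before time $t_0$, the lineage $\xi_m$ makes at least $P+1$ moves into vertices of the cycle. For each $i$, at least one mutation before time $t_0$ ends in a branch of index $i$. Call $i$ *tight* if there is exactly one, and let $R$ be the number of indices that are not tight. Steps $0,\dots,t_0-1$ then contain at least $P+\nu_0+R$ mutations.

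4. Let $J$ be the least $j\le k$ with $t_{2j}>t_0+4j$, and put $J=k$ if there is none. If $J<k$, some step $t$ with $t_{2J-2}<t<t_{2J}$ has not yet been counted. At time $t+1$, the lineages $\xi_{2J},\xi_{2J+2},\dots,\xi_{2k}$ occupy $k-J+1$ different vertices. So this step contains at least $k-J$ mutations.

By (6.4), the reduced cost is at least

$$mn+B+R+k-J.\tag{6.7}$$

*The tight indices up to $J$ give a clique.* If $i$ is tight, only one individual lies in the branches of index $i$ at time $t_0$. It is on level 1 of some branch $(i,v_i)$. Both $\xi_{2i-1}$ and $\xi_{2i}$ pass through it, so both feet $z_{2i-1}$ and $z_{2i}$ carry the tag $v_i$.

Let $j<i\le J$ be tight. By (6.6) and the definition of $J$, we have $t_s=t_0+2s$ for $s\le2j$. The lineage $\xi_{2i}$ is on level 1 at time $t_0$, and on level at least $4j$ at time $t_{2j}-1=t_0+4j-1$. Its branch has no foot below level $4i-2>4j$, so it climbs exactly one level in each of these steps. It therefore follows a path tagged by some neighbor $w$ of $v_i$. For $s=2j-1$ and $s=2j$, it is on level $2s$ of this path at time $t_s-1$.

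Since step $t_s-1$ is not full,

$$f(z_s)\le f(\hat x(t_s-1))\le f(\xi_{2i}(t_s-1)).$$

The order on level $2s$ gives $(-1)^sv_j\le(-1)^sw$ for both values of $s$. Hence $w=v_j$, so $v_j$ is adjacent to $v_i$ in $\Gamma$.

Thus at most $\omega$ indices $i\le J$ are tight, and $R\ge J-\omega$. Since also $R\ge0$ and $J\le k$, the bound (6.7) is at least $mn+B+(k-\omega)^+$. □

PROOF OF THEOREM 5. By Lemma 5, (6.1) and (6.2),

$$\Phi(b,a^*)-(mn+B)=1+\min\{m(n_0-n),\ n-n_0\}.\tag{6.8}$$

The right-hand side is 1 for $n=n_0$, is 0 for $n=n_0-1$, and is negative otherwise. Moreover, $\Phi(b,a^*)\le(m+1)(n-1)$. In cases (i) and (ii), Lemma 7 therefore gives $\Phi(a^*,b)>\Phi(b,a^*)$. In case (iii), Lemma 6 gives the opposite strict inequality at $n=n_0$. Lemma 1 completes the proof. □

**6.4. *The critical size.***

PROOF OF THEOREM 2. Let $(\Gamma_0,k_0)$ be an instance of the clique problem, with $k_0$ at most the number of vertices. Form $\Gamma$ from two copies of $\Gamma_0$ by adding all edges between the copies, and put $k=2k_0$. The clique number is doubled. So $\omega\ge k$ for positive instances and $\omega\le k-2$ for negative ones. Theorem 5 gives $n_c=n_0+1$ in the first case and $n_c=2$ in the second. It remains to choose $n_0$.

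For (a), take the least $n_0\ge k^2+5k+3$ with $\psi(n_0)\ge2k+3$. This is a computable function of $k$, and $n_*/\psi(n_*)\le n_0$. A polynomial-time separating algorithm would solve the clique problem in time $\varphi(k)N^{O(1)}$ for some computable $\varphi$.

For (b), take $n_0=k^2+5k+3$ and $K=2k+3$. Then $n_*/K\le n_0$ and $|E|=N^{O(1)}$. The assumed algorithm would solve the clique problem in time $\varphi(2k+3)N^{o(k)}$.

For (c), fix an integer $r>\max(3,1/\varepsilon)$ and take $n_0=N^r$. Then $|E|=O(N^{r+1})$. For large $N$, this choice is admissible and $|E|^{1-\varepsilon}\le n_0$. The reduction takes polynomial time. □

**6.5. *Optimal convergence exponent.***

PROOF OF THEOREM 3. Use the same $\Gamma$ and $k$, with $n_0=k^2+5k+3$ and $n=n_*+1$. The argument works for any larger $n$ as well. By (6.3) we have $n>D\geq n_0$, so Lemmas 1 and 5 give $W_*=|E|-1+D$.

Leaving $(a^*)$ for another uniform population requires a full step, so $H_e(a^*)\ge n$. Leaving $(b)$ requires either a full step or a lineage that reaches a better vertex. The nearest such vertex is at distance $D+1$, and one individual can walk there. Hence $H_e(b)=D+1$. Every other vertex $a$ has $H_e(a)=1$ and

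$$W(a)\ge n+(D+1)+(|E|-3)=W_*+n-1.$$

In (4.3), the term of $b$ thus equals $(\Phi(a^*,b)-D)/(D+1)$, and all other terms are at least $n-1$. Put

$$\theta=\frac{m(n-n_0)}{D+1}\in(0,n-1).\tag{6.9}$$

If $\omega\ge k$, Lemma 6 gives $\Phi(a^*,b)-D\le m(n-n_0)-1$, so $\alpha_*<\theta$. If $\omega\le k-2$, both terms in Lemma 7 are at least $mn+B+2$, because $n\ge n_0$. Then $\Phi(a^*,b)-D\ge m(n-n_0)+1$, so $\alpha_*>\theta$. □

**6.6. *Prescribing the bad sizes.*** We build one channel for each population size, so that it is the cheapest route at that size, and orient it according to $S$.

PROOF OF THEOREM 4. Choose $M\ge2$ larger than every element of $S$. For $2\le j\le M$, put

$$c_j=2(j-1)^2,\qquad q_j=4(M-j)+1,\qquad \ell_j(n)=q_j(n-1)+c_j.$$

Expanding the square shows that

$$\ell_j(n)=2(n-j)^2+\text{a term independent of }j.\tag{6.10}$$

Put $a^*$ on level 0 and $b$ on level 2, and let $D=2c_M+1$. For each $j$, add a channel with parameters $(c_j,q_j,D)$. It runs from $a^*$ to $b$ if $j\in S$, and from $b$ to $a^*$ otherwise. This is possible because $q_j\ge5$ for $j\in S$. Attach to each of $a^*$ and $b$ a leaf one level higher, placed last in its level. The only local minima are $a^*$ and $b$, and every edge joins equal or consecutive levels.

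The population can traverse channel $j$ in its own direction at reduced cost $\ell_j(n)$. One individual first walks along the stem, at reduced cost $c_j-1$. In a full step of cost $n$, it climbs one level while the others move to the leaf. All are then reset to its position. They reach the summit in $q_j-1$ further full steps, each of reduced cost $n-1$, and slide to the far end.

Suppose first that $n>c_M+1$. Then $n>M$, so $n\notin S$. Reaching $(b)$ from $(a^*)$ needs two full steps, and channel $M$ leads to $a^*$. Hence

$$\Phi(a^*,b)\ge2(n-1)>\ell_M(n)\ge\Phi(b,a^*),$$

and $n$ is good by Lemma 1.

Suppose now that $2\le n\le c_M+1$, and let $j=\min(n,M)$. By (6.10), $\ell_i(n)\ge\ell_j(n)+2$ for every $i\ne j$. Also $\ell_j(n)\le\ell_M(n)<D$. A trajectory between the two minima in the direction opposite to channel $j$ has a lineage which crosses either some channel backward or a channel $i\ne j$ forward. By Lemma 3, its reduced cost exceeds $\ell_j(n)$. By Lemma 1, $\mathcal W^*$ consists of the uniform population at the far end of channel $j$. This is $(b)$ exactly when $n\in S$. □

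## 7. Comparisons with simulated annealing.

François (2002, Section 7.2) compares E/S with $n$ independent runs of simulated annealing through their optimal convergence exponents. His two sufficient conditions leave some landscapes undecided. Unless P = NP, no polynomial-time criterion can decide them all.

Consider Metropolis dynamics with symmetric proposals along the edges of a landscape with two local minima. Its optimal exponent is $(f(b)-f(a^*))/h_*$, where $h_*$ is the least height above $f(b)$ that a path from $b$ to $a^*$ must reach [Catoni (1992)]. The best of $n$ independent runs therefore has exponent

$$\alpha_{SA}=n\,\frac{f(b)-f(a^*)}{h_*}.\tag{7.1}$$

**COROLLARY.** *For landscapes with two local minima and sizes $n>n_*$, it is NP-hard to decide whether $\alpha_*<\alpha_{SA}$.*

PROOF. Take the landscape of Section 6.5, and let $\sigma$ be the summit of its first channel. The second channel reaches a higher level, so $h_*=f(\sigma)-f(b)$. Compose $f$ with an increasing piecewise affine map with rational coefficients, chosen so that the values at $a^*$, $b$ and $\sigma$ become $0$, $\theta/n$ and $\theta/n+1$. The E/S chain depends only on the order of the fitness values, so $\alpha_*$ is unchanged. Now $\alpha_{SA}=\theta$, and the proof of Theorem 3 applies. □

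NOTE. The lower bounds remain valid when ties in $f$ are allowed, since they hold on a subclass. Theorem 1 is proved only for one-to-one $f$. All the results concern the kernel of Section 2; we have not treated the binomial implementation in Section 7.1 of François (2002).

## APPENDIX

**Proof of Lemma 4.** Let $x(0),\dots,x(r)$ be the trajectory, and let $e_t$ be the label of an individual located at $\hat x(t)$ at time $t$. We first select a few individuals, going backward in time. We then build a trajectory that retains only their moves.

*Selection.* Put $I_r=\{e_r\}$. Given $I_{t+1}$, let $M_t$ be the set of its members that mutate in step $t$. Define $I_t$ by the first rule that applies.

1. If step $t$ or step $t+1$ is full, or if $M_t\ne I_{t+1}$, put $I_t=M_t\cup\{e_t\}$.
2. If $e_t\notin M_t$ and some $i\in M_t$ stays in place in step $t$, choose one such $i$ and put $I_t=(M_t\setminus\{i\})\cup\{e_t\}$.
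3. Otherwise put $I_t=M_t$.

We have $|I_t|\le|I_{t+1}|$, except possibly when step $t$ or $t+1$ is full, in which case the size grows by at most one. Thus $|I_t|\le2j+1$.

In rule 2, individual $i$ is adjacent to the leader, so $e_t$ can reach $x_i(t+1)$ by one mutation. In every case, therefore, the positions $x_i(t+1)$, $i\in M_t$, can be reached by mutations of $|M_t|$ distinct members of $I_t$. Call these the *retained moves*. At most one member of $I_t$ makes no retained move. If a retained move consists of staying in place, then $e_t\in I_t$.

*Construction.* Starting from $y(0)=x(0)$, we build populations $y(t)$ with three properties.

(A) There are $|I_t|$ *marked* individuals of $y(t)$ at the positions $x_i(t)$, $i\in I_t$, counted with multiplicity.

(B) No individual of $y(t)$ is better than $\hat x(t)$.

(C) If step $t$ of $x$ is full, every vertex occupied by $y(t)$ is occupied by $x(t)$.

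When $e_t\in I_t$, properties (A) and (B) imply $\hat y(t)=\hat x(t)$, since $f$ is one-to-one.

To obtain $y(t+1)$, let the marked individuals make the retained moves. Staying in place is allowed whenever it is needed, since the two leaders then agree. A move onto $\hat y(t)$ is replaced by a reset, which is cheaper. The other individuals are treated as follows.

If step $t$ of $x$ is not full, they are all reset. Property (B) persists because

$$f(\hat y(t))\ge f(\hat x(t))\ge f(\hat x(t+1)).$$

If $M_t\ne I_{t+1}$, the leaders agree by rule 1, so these resets supply the copies of $\hat x(t)$ required by (A). If step $t+1$ is full, the leaders also agree, and $\hat x(t)$ is occupied by $x(t+1)$. This gives (C). The cost is at most $|M_t|$.

If step $t$ of $x$ is full, then $M_t=I_{t+1}$ and the leaders agree. For each vertex occupied by $y(t)$, use (C) to choose one individual of $x(t)$ on that vertex. Every individual of $y(t)$ there that makes no retained move copies its mutation. All positions of $y(t+1)$ are then occupied by $x(t+1)$, so (A), (B) and (C) persist. The cost is at most $n$.

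No step of $y$ costs more than the corresponding step of $x$. The leader of $y(r)$ is $a'$, so a final reset leads to $(a')$ at no cost. Steps that leave the population unchanged can be deleted.

*Counting vertices.* At time 0, and after each step that is not full in $x$, the unmarked individuals share a single vertex. During a full step, at most one marked individual joins them, and those on the same vertex move together. They therefore never occupy more than $j+1$ vertices. With the marked individuals, this gives at most $3j+2$. □
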